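# Minimax resampling with a bounded ratio between the weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** The chopthin algorithm of Gandy and Lau resamples $n$ weighted particles into $N$ particles whose weights differ by a factor of at most $\eta$. It is unbiased and conserves the total weight, and for $\eta\ge4$ its expected effort is linear. We give an algorithm with these properties for every $\eta\ge1$, with linear effort in the worst case and with optimal error. For every weight vector, its largest mean squared error over test functions bounded by one is within $O(\eta^2N^{-4/3})$ of the best achievable by any resampler, biased or not, that obeys the same ratio bound. We identify this optimum, which is typically of order $1/N$, and show that chopthin can miss it by an unbounded factor. We also prove a central limit theorem for the resulting particle filter.

## 1 Introduction

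A particle filter resamples to keep its weights from degenerating, and pays for this with additional noise. Multinomial, residual, stratified and systematic resampling make all weights equal. Gandy and Lau (2016) proposed asking only that the ratio between any two weights be at most $\eta$. Their chopthin algorithm achieves this without bias, with a prescribed number of particles and with unchanged total weight. They proved that its expected effort is linear. The algorithm needs $\eta\ge4$, its accuracy was assessed by simulation, and they left open a central limit theorem for it or for a variant.

Finke et al. (2026) have since shown that a version of chopthin gives unbiased likelihood estimates, and have derived a conditional version. Recent applications still use the original guarantees (Ahmadi et al., 2026).

Optimality results are known for related problems. With equal output weights, randomised rounding minimises the variance of each offspring count (Crisan and Lyons, 2002). For pure thinning without a ratio bound, the sum of the variances is minimised by the schemes of Fearnhead and Clifford (2003) and Cohen et al. (2008). Webber (2019) and Li et al. (2022) optimise over schemes with conditionally independent ancestors, using the positions of the particles. Aronow and Lopatto (2026) study worst-case error over bounded outcomes in survey sampling. We know of no result that determines the error attainable under a ratio bound.

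In this article we determine that error to leading order and attain it with linear effort in the worst case. The main new ingredients are the optimal rule for the expected number of offspring and a lower bound that covers all resamplers.

To round the expected numbers of offspring we combine three devices from survey sampling: list-sequential updating (Bondesson and Thorburn, 2008), the pivotal method (Deville and Tillé, 1998; see Gerber et al., 2019, for its use in resampling), and sampling proportionally to a total to make a ratio unbiased (Lahiri, 1951; Midzuno, 1952).

Section 2 states the main theorem and presents the algorithm for a given threshold. Section 3 proves the error bounds, and Section 4 finds a near-optimal threshold in linear time. Section 5 contains the central limit theorem. Section 6 concerns the effective sample size, and Section 7 compares the algorithm with chopthin.

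## 2 The Generic Algorithm

### 2.1 Constraints and main result

Fix $\eta\ge1$, an integer $N\ge2$ and weights $w_1,\dots,w_n>0$, scaled so that $\sum_iw_i=N$. A resampler returns random copies of the particles with positive weights $\widetilde w_j$. Let $C_i$ be the number of copies of particle $i$, and let $T_i$ be their total weight. The constraints of Gandy and Lau are:

- (i) $\mathbb E T_i=w_i$ for all $i$ (unbiasedness);
- (ii) $\sum_iC_i=N$ (target count);
- (iii) $\sum_iT_i=N$ (conserved weight);
- (iv) $\widetilde w_j\le\eta\,\widetilde w_l$ for all $j,l$ (bounded ratio).

We measure the error by the *risk*
$$R=\max_{f\in[-1,1]^n}\mathbb E\Big(\sum_if_i(T_i-w_i)\Big)^2 .$$
For distinct particles, $R/N^2$ is the largest mean squared error that resampling causes in the weighted average of a function bounded by one. Taking the $f_i$ to be independent random signs gives the standard bound
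$$R\ge\sum_i\mathbb E(T_i-w_i)^2.\tag{1}$$

A *threshold* is a number $a\in[1/\eta,1]$, and we always write $b=\eta a$. Let $V(a)$ be the infimum of $\sum_i\operatorname{Var}Y_i$ over random pairs $(Y_i,C_i)$ with
$$C_i\in\{0,1,2,\dots\},\qquad aC_i\le Y_i\le bC_i,\qquad \mathbb EY_i=w_i,\qquad\sum_i\mathbb EC_i=N .$$
Lemma 4 gives a formula for $V(a)$ and shows that it is continuous. Put $V^*=\min_aV(a)$.

Arithmetic operations, comparisons, integer parts, logarithms and uniform random draws have unit cost. In Sections 2 to 4, all constants implied by $O(\cdot)$ are absolute.

**Theorem 1.** *For all $n$, $N$, $\eta$ and $w$ as above, the following hold.*

*(a) Algorithm 1, with the threshold from Algorithm 2, satisfies (i)–(iv). Its effort is $O(n+N)$ in every run, and*
$$R\le V^*+O(\eta^2N^{2/3}).$$

*(b) Every resampler that satisfies (ii) and (iv) has*
$$R\ge V^*-8\eta^2N^{2/3}.$$

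Part (b) allows resamplers that are biased, change the total weight, use the positions of the particles or take unlimited time. We will see that
$$\sum_iw_i(1/\eta-w_i)_+\le V^*\le N.\tag{2}$$
For fixed $\eta$, whenever $V^*$ is of order $N$, the algorithm is therefore optimal up to a factor $1+O(N^{-1/3})$, with a constant depending on $\eta$ and on the lower bound for $V^*/N$.

### 2.2 The expected number of offspring

Fix a threshold $a$. A weight $w$ can be chopped into $c$ pieces in $[a,b]$ exactly when $w\in[ca,cb]$. The weights for which no $c$ works form the *gaps* $(kb,(k+1)a)$, $k\ge0$, some of which may be empty. For $s\ge0$ put
$$g_k=(k+1)a-kb,\qquad\Delta_k=\max(s,g_k).$$
The sequence $\Delta_k$ is non-increasing and lies in $[s,\max(s,a)]$. With $x/0=\infty$ for $x>0$, define for $w>0$
$$\begin{aligned}
h^-_s(w)&=k+1-\min\Big\{1,\frac{(k+1)a-w}{\Delta_k}\Big\},&& ka\le w<(k+1)a,\quad 0\le s\le a,\\
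h^+_s(w)&=k+\min\Big\{1,\frac{w-kb}{\Delta_k}\Big\},&& kb<w\le(k+1)b,\quad 0\le s\le b .
\end{aligned}$$
We join these into one family $h=h_{a,\theta}$, indexed by $\theta\in[0,3]$. The number $\mu$ will be the Lagrange multiplier for the target count.

| range of $\theta$ | $s$ | $h$ | $\mu$ |
|---|---|---|---|
| $[0,1]$ | $(1-\theta)a$ | $h_s^-$ | $-s^2$ |
| $[1,2]$ | $0$ | $(2-\theta)h_0^-+(\theta-1)h_0^+$ | $0$ |
| $[2,3]$ | $(\theta-2)b$ | $h_s^+$ | $s^2$ |

Write $h(w)=k+p$ with $k=\lfloor h(w)\rfloor$. The *rounding of $w$* is the random pair
$$C=k+B,\qquad Y=w+\Delta_k(B-p),\qquad B\sim\text{Bernoulli}(p).\tag{3}$$
It has $\mathbb EC=h(w)$, $\mathbb EY=w$ and
$$v(w):=\operatorname{Var}Y=\Delta_k^2\,p(1-p).$$

**Lemma 1.** *The map $\theta\mapsto h_{a,\theta}(w)$ is continuous and non-increasing, and goes from $w/a$ to $w/b$. The rounding satisfies $aC\le Y\le bC$. Its law depends on $\theta$ only through $h(w)$.*

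*Proof.* The function $h_s^-$ is continuous and non-decreasing in $s$, with $h_a^-(w)=w/a$. The function $h_s^+$ is continuous and non-increasing in $s$, with $h_b^+(w)=w/b$. In the $k$th gap, both $h_0^-(w)$ and $h_0^+(w)$ equal $k+(w-kb)/g_k$. Outside the gaps, $h_0^-(w)=\lfloor w/a\rfloor\ge\lceil w/b\rceil=h_0^+(w)$. This proves the first claim.

Suppose $h=h_s^+$ and $kb<w\le(k+1)b$. If $w<kb+\Delta_k$, then $(Y,C)$ is $(kb,k)$ or $(kb+\Delta_k,k+1)$. Otherwise it is $(w,k+1)$. In each case $aC\le Y\le bC$, because $g_k\le\Delta_k\le b$.

Suppose $h=h_s^-$ and $ka\le w<(k+1)a$. If $w>(k+1)a-\Delta_k$, then $(Y,C)$ is $((k+1)a-\Delta_k,k)$ or $((k+1)a,k+1)$. Otherwise it is $(w,k)$. The bounds now follow from $g_k\le\Delta_k\le a$.

The remaining case is $\theta\in(1,2)$ with $w$ outside the gaps. Here $\lceil w/b\rceil\le C\le\lfloor w/a\rfloor$. If $p>0$, then $(k+1)a\le w\le kb$, so $\Delta_k=0$. Hence $Y=w\in[aC,bC]$.

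Finally, let $p>0$. The bounds just proved give
$$\Delta_k\ge\max\Big\{0,\ \frac{w-kb}{p},\ \frac{(k+1)a-w}{1-p}\Big\},$$
and equality holds in each of the three cases. So $a$, $w$ and $h(w)$ determine the law. ∎

Since $a\le1\le b$, Lemma 1 gives a solution $\theta$ of
$$\sum_ih_{a,\theta}(w_i)=N.\tag{4}$$
We also record that, for every $\theta$,
$$h(w)=w/\Delta_0,\qquad v(w)=w(\Delta_0-w)\qquad\text{if }w<a.\tag{5}$$

### 2.3 Rounding all particles together

Independent roundings would violate (ii) and (iii). The following algorithm introduces enough dependence to restore both.

> **Algorithm 1** (resampling with threshold $a$)
>
> 1. **Find $\theta$.** Solve (4). Write $h(w_i)=k_i+p_i$ with $k_i=\lfloor h(w_i)\rfloor$. Put $u_i=p_i(1-p_i)$, $d_i=\Delta_{k_i}$ and $q_i=p_i$. List the particles with $p_i>0$ by increasing $k_i$. Listed particles with the same $k_i$ form a *class*.
> 2. **Round within each class.** Number its members $1,\dots,m$, let $\Lambda_i=\sum_{j=i+1}^mu_j$, and set $\tau=0$. For $i=1,2,\dots$, stop if $\Lambda_i<2$ or $|\tau|>1/2$. Otherwise draw $q_i\sim\text{Bernoulli}(p_i+\tau u_i)$ and replace $\tau$ by $\tau-(q_i-p_i-\tau u_i)/\Lambda_i$. On stopping, set $q_j=p_j+\tau u_j$ for every member not drawn.
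> 3. **Round the rest.** Let $S(q)=N+\sum_id_i(q_i-p_i)$. While $q$ has non-integer entries, let $i,j$ be the first two in the list. With $e_i$ the unit vectors, put
> $$\alpha=\min(1-q_i,q_j),\quad\beta=\min(q_i,1-q_j),\quad q^+=q+\alpha(e_i-e_j),\quad q^-=q-\beta(e_i-e_j).$$
> Move to $q^+$ with probability $\frac{\beta}{\alpha+\beta}\frac{S(q^+)}{S(q)}$, and to $q^-$ with probability $\frac{\alpha}{\alpha+\beta}\frac{S(q^-)}{S(q)}$.
> 4. **Chop and thin.** Put $B_i=q_i$, $C_i=k_i+B_i$, $Y_i=w_i+d_i(B_i-p_i)$ and $S=\sum_iY_i$. Return $C_i$ copies of particle $i$, each with weight $NY_i/(SC_i)$.

Let $\mathbb P_0$ be the law of the same procedure with the factors $S(q^\pm)/S(q)$ omitted.

**Lemma 2.** *Algorithm 1 is well defined and satisfies (i)–(iv). Moreover $|S-N|\le1$, and the law of the algorithm has density $S/N$ with respect to $\mathbb P_0$.*

*Proof.* In Step 2 we always have $|\tau|\le1$, so $p_j+\tau u_j\in(0,1)$. Regard this number as the current value of $q_j$ until $j$ is drawn. Each draw is then a martingale step for $q$ that preserves its sum over the class. Since $d_i$ is constant on classes, the vector $q^0$ at the end of Step 2 has $S(q^0)=N$.

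Each move in Step 3 makes at least one more entry an integer. It preserves the integer $\sum_iq_i=N-\sum_ik_i$, so there is never exactly one non-integer entry. Thus the step terminates and (ii) holds.

Number the particles along the whole list and let $F_l=\sum_{i\le l}(q_i-q_i^0)$. This is zero until the first move with $i\le l<j$. At that moment $q_i$ is the only non-integer entry among the first $l$, so no other one of them changes afterwards. Hence $|F_l|\le1$ throughout, and the last $F_l$ is always zero. The $d_l$ are non-increasing and vary by at most $a$. Summation by parts gives
$$|S(q)-N|=\Big|\sum_l(d_l-d_{l+1})F_l\Big|\le a\le1 .$$

In particular $S(q)>0$. The two probabilities in Step 3 sum to one because $S$ is affine. The factors $S(q^\pm)/S(q)$ telescope to the density $S/N$.

Under $\mathbb P_0$ the vector $q$ is a martingale, so $(Y_i,C_i)$ has the law (3). Since $T_i=NY_i/S$, we obtain $\mathbb ET_i=\mathbb E_0Y_i=w_i$ and $\sum_iT_i=N$. Property (iv) holds because $Y_i/C_i\in[a,b]$ whenever $C_i\ge1$. ∎

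## 3 Optimality

### 3.1 The value of $V(a)$

For given $a$ and $\theta$, put $\varphi(y)=v(y)+\mu h(y)$ for $y>0$, and $\varphi(0)=0$.

**Lemma 3.** *On $[0,\infty)$, the function $\varphi$ is $2\eta$-Lipschitz and $y^2+\varphi(y)$ is convex. For all $y\ge0$ and all integers $c\ge0$,*
$$\varphi(y)\le\mu c+2\eta\operatorname{dist}(y,[ca,cb]).\tag{6}$$

*Proof.* Let $J_k=(\ell_k,\ell_k+\Delta_k)$, where $\ell_k=(k+1)a-\Delta_k$ if $\theta<1$ and $\ell_k=kb$ otherwise. These intervals are disjoint. On $J_k$,
$$h(y)=k+(y-\ell_k)/\Delta_k,\qquad v(y)=(y-\ell_k)(\ell_k+\Delta_k-y),$$
and elsewhere $v=0$. If $s>0$, then $h$ is continuous and is constant between consecutive intervals. If $s=0$, then $\mu=0$. In both cases $\varphi$ is continuous, and is constant on each component of the complement of $\bigcup_kJ_k$.

On $J_k$, the derivative of $y^2+\varphi(y)$ is the constant $2\ell_k+\Delta_k+\mu/\Delta_k$. Since $|\mu|\le\Delta_k^2$, this lies in $[2\ell_k,2(\ell_k+\Delta_k)]$. Away from these intervals the derivative is $2y$. It is therefore non-decreasing, and $|\varphi'|\le2\Delta_0\le2\eta$.

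By the Lipschitz property, it suffices to prove (6) for $y\in[ca,cb]$. The case $y=c=0$ is trivial. If $s=0$, the nonempty $J_k$ are the gaps, so $\varphi(y)=0=\mu c$.

Let $\mu=s^2>0$. Outside the $J_k$ we have $\varphi(y)=\mu\lceil y/b\rceil\le\mu c$. If $y\in J_k$, then $c\ge k+1$, so $x=y-kb$ satisfies $g_k\le x<\Delta_k$. This forces $\Delta_k=s$, and
$$\varphi(y)=x(s-x)+s^2(k+x/s)=s^2(k+1)-(s-x)^2\le\mu c .$$

Let $\mu=-s^2<0$. Outside the $J_k$ we have $\varphi(y)=\mu\lfloor y/a\rfloor\le\mu c$. If $y\in J_k$, then $c\le k$, so $x=(k+1)a-y$ satisfies $g_k\le x<\Delta_k$. Again $\Delta_k=s$, and
$$\varphi(y)=x(s-x)-s^2(k+1-x/s)=-s^2k-(s-x)^2\le\mu c .\qquad∎$$

**Lemma 4.** *For any solution $\theta$ of (4),*
$$V(a)=\sum_iv(w_i)\le bN .$$
*If $V'$ is defined from other weights $w_1',\dots,w_n'$ with sum $N$, then*
$$|V(a)-V'(a')|\le2\eta\sum_i|w_i-w_i'|+2\eta^2N|a-a'|.\tag{7}$$

*Proof.* Let $(Y_i,C_i)$ be admissible in the definition of $V'(a')$, and let $\varphi$ belong to $(a,\theta)$. Jensen's inequality for $y^2+\varphi(y)$ gives $\operatorname{Var}Y_i\ge\varphi(w_i')-\mathbb E\varphi(Y_i)$. Also $\operatorname{dist}(Y_i,[aC_i,bC_i])\le\eta|a-a'|C_i$. By Lemma 3,
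$$\operatorname{Var}Y_i\ge v(w_i)+\mu\{h(w_i)-\mathbb EC_i\}-2\eta|w_i-w_i'|-2\eta^2|a-a'|\,\mathbb EC_i .$$
On summing over $i$, the terms in $\mu$ cancel.

Taking $w'=w$ and $a'=a$ shows $V(a)\ge\sum_iv(w_i)$, and the roundings (3) give equality. The general case, together with symmetry, gives (7). Finally, $Y\ge0$ in (3) implies $p\Delta_k\le w$, so $v(w)\le bw$. ∎

The bounds (2) follow from (5) and from $V(1/\eta)\le N$.

### 3.2 A lower bound for all resamplers

An arbitrary resampler may place its weights in a random range, and may be biased given that range. The proof shows that small risk leaves little room for such conditional bias.

*Proof of Theorem 1(b).* By (2) we may assume $R\le N$. Let $L=\lceil N^{1/3}\rceil$, and let $a_0,\dots,a_L$ be equally spaced from $1/\eta$ to $1$. For each $l$, solve (4) with threshold $a_l$ and call the resulting function $\varphi_l$. Let $\lambda_{li}$ be its right derivative at $w_i$, so that $|\lambda_{li}|\le2\eta$. Convexity of $y^2+\varphi_l(y)$ gives
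$$(T_i-w_i)^2\ge\varphi_l(w_i)-\varphi_l(T_i)+\lambda_{li}(T_i-w_i).$$
Sum over $i$, and use (4), (6) and (ii). For every outcome and every $l$,
$$\sum_i(T_i-w_i)^2\ge V(a_l)+\sum_i\lambda_{li}(T_i-w_i)-2\eta\sum_i\operatorname{dist}(T_i,[a_lC_i,\eta a_lC_i]).\tag{8}$$

Let $A$ be the smallest returned weight, and let $T=\sum_iT_i$. By (iv), $AC_i\le T_i\le\eta AC_i$, and hence $T/(\eta N)\le A\le T/N$. So there is a random index $l$ with
$$|A-a_l|\le1/L+|T-N|/N .$$
For this index, the sum of the distances in (8) is at most $\eta(N/L+|T-N|)$.

The $\lambda_{li}$ are deterministic, so the definition of $R$ gives
$$\mathbb E\max_l\Big|\sum_i\lambda_{li}(T_i-w_i)\Big|\le\Big\{\sum_l\mathbb E\Big(\sum_i\lambda_{li}(T_i-w_i)\Big)^2\Big\}^{1/2}\le2\eta\sqrt{(L+1)R}.$$
It also gives $\mathbb E|T-N|\le\sqrt R$. Taking expectations in (8) at the random index, and using (1), we obtain
$$R\ge V^*-2\eta\sqrt{(L+1)N}-2\eta^2\big(N/L+\sqrt N\big).$$
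Since $L+1\le3N^{1/3}$, the subtracted terms total at most $(2\sqrt3+4)\eta^2N^{2/3}\le8\eta^2N^{2/3}$. ∎

### 3.3 The error of Algorithm 1

For $z\in[-1,1]^n$ define
$$\Gamma(z)=\sum_k\min_{x\in\mathbb R}\sum_{i:k_i=k}u_i(z_i-x)^2\ \le\ \sum_iu_iz_i^2 .$$
Within a class, this is the variance approximation of Hájek (1964) for rejective sampling. Our rounding attains it up to a small error, whatever the order of the particles within the classes.

**Lemma 5.** *Under $\mathbb P_0$ we have $\sum_iz_i(B_i-p_i)=M+M'$, where $M$ and $M'$ are centred and uncorrelated. The variable $M$ is the final value of a martingale with increments bounded by $2$. Its predictable quadratic variation $\langle M\rangle$ satisfies*
$$\mathbb E_0|\langle M\rangle-\Gamma(z)|+\mathbb E_0M'^2=O\big(\sqrt{N\log N}\big).$$

*Proof.* Let $M$ and $M'$ be the changes of the martingale $\sum_iz_iq_i$ during Steps 2 and 3.

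Consider one class, numbered $1,\dots,m$. Let $\tau_i$ be the value of $\tau$ after position $i$, kept constant after stopping. Let $D_i$ indicate that $i$ is drawn in Step 2, and put $r_i=p_i+\tau_{i-1}u_i$. Then
$$|r_i(1-r_i)-u_i|\le|\tau_{i-1}|u_i.\tag{9}$$

Suppose $\Lambda_i\ge2$. For $j<i$ we have $D_jr_j(1-r_j)\le\frac32u_j$ and $\Lambda_{j-1}\le\frac98\Lambda_j$. Therefore
$$\mathbb E_0\tau_{i-1}^2\le\frac32\sum_{j<i}\frac{u_j}{\Lambda_j^2}\le2\sum_{j<i}\Big(\frac1{\Lambda_j}-\frac1{\Lambda_{j-1}}\Big)\le\frac2{\Lambda_{i-1}} .$$
In this case $D_i=0$ implies $|\tau_{i-1}|>1/2$. If instead $\Lambda_i<2$, then $D_i=0$ and $\Lambda_{i-1}<9/4$. So for every $i$,
$$\mathbb E_0(D_i|\tau_{i-1}|)\le\sqrt{2/\Lambda_{i-1}},\qquad\mathbb E_0(1-D_i)\le3/\sqrt{\Lambda_{i-1}}.\tag{10}$$

Put $\bar z_i=\sum_{j>i}u_jz_j/\Lambda_i$ for $i<m$, and $\bar z_m=z_m$. The increment of $M$ at position $i$ is $D_i(B_i-r_i)(z_i-\bar z_i)$. The class thus contributes
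$$\sum_iD_ir_i(1-r_i)(z_i-\bar z_i)^2$$
to $\langle M\rangle$. The updating formula for a weighted sum of squares, applied from the end of the class, gives
$$\min_x\sum_iu_i(z_i-x)^2=\sum_iu_i\frac{\Lambda_i}{\Lambda_{i-1}}(z_i-\bar z_i)^2 .$$
By (9), the last two displays differ by at most
$$4\sum_iu_i\big\{D_i|\tau_{i-1}|+(1-D_i)+u_i/\Lambda_{i-1}\big\}.$$
Now use (10), the bound $u_i/\Lambda_{i-1}\le1/\sqrt{\Lambda_{i-1}}$, and
$$\sum_i\frac{u_i}{\sqrt{\Lambda_{i-1}}}\le\int_0^{\Lambda_0}x^{-1/2}\,dx=2\sqrt{\Lambda_0}.$$
The expected absolute difference is $O(\sqrt{\Lambda_0})$.

A move in Step 3 transfers a conditionally centred amount $\delta$ between two entries. It changes $\sum_iz_iq_i$ by at most $2|\delta|$, and it lowers the expectation of $\sum_iq_i(1-q_i)$ by $2\mathbb E_0\delta^2$. Hence
$$\mathbb E_0M'^2\le2\,\mathbb E_0\sum_iq_i^0(1-q_i^0)\le4\sum_iu_i\,\mathbb E_0(1-D_i).$$
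By (10), each class again contributes $O(\sqrt{\Lambda_0})$.

It remains to add over the classes. Write $\Lambda^{(k)}$ for the value of $\Lambda_0$ in class $k$. Only $k\le N$ can occur, and
$$\sum_k(k+1)\Lambda^{(k)}\le\sum_i(k_i+1)p_i\le\sum_ih(w_i)=N .$$
By the Cauchy–Schwarz inequality, $\sum_k\sqrt{\Lambda^{(k)}}\le\{N\sum_{k\le N}(k+1)^{-1}\}^{1/2}=O(\sqrt{N\log N})$. ∎

**Lemma 6.** *Algorithm 1 with threshold $a$ has $R\le V(a)+O(\eta^2\sqrt{N\log N})$.*

*Proof.* Let $f\in[-1,1]^n$ and $\xi=\sum_if_i(Y_i-w_i)$. Apply Lemma 5 with $z_i=d_if_i/\eta$. Since $\eta^2\Gamma(z)\le\sum_id_i^2u_i=V(a)$, we get
$$\mathbb E_0\xi^2\le V(a)+O\big(\eta^2\sqrt{N\log N}\big).$$
By Lemma 2, $\sum_i|T_i-Y_i|=|N-S|\le1$ and the density is at most $1+1/N$. Thus
$$\mathbb E\Big(\sum_if_i(T_i-w_i)\Big)^2\le(1+1/N)\big\{(\mathbb E_0\xi^2)^{1/2}+1\big\}^2 .$$
Expanding the square and using $V(a)\le\eta N$ proves the claim. ∎

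## 4 Implementation in Worst-Case Linear Time

We use the fact that the median of $m$ numbers can be found deterministically with effort $O(m)$ (Blum et al., 1973).

**Lemma 7.** *For a list of $m$ weights with multiplicities, a solution of (4) and the value $V(a)$ can be computed with effort $O(m)$. Every run of Algorithm 1 has effort $O(n+N)$.*

*Proof.* Evaluate the left side of (4) at $\theta=1$ and $\theta=2$. If $N$ lies between the two values, interpolate linearly. Otherwise we know which of $h_s^-$ and $h_s^+$ is needed.

The index $k$ in the definition of that function does not depend on $s$. Put $x_i=(k+1)a-w_i$ or $x_i=w_i-kb$, respectively, and $t_i=\max(x_i,g_k)$. Then (4) prescribes the value of the monotone function
$$s\mapsto\sum_i\frac{x_i}{\max(s,t_i)},$$
with terms counted by multiplicity.

Maintain an interval containing a solution. On this interval, the terms whose $t_i$ is not in its interior add up to $\alpha+\beta/s$, so they can be stored as two numbers. Evaluate the function at the median of the remaining $t_i$, and shrink the interval. This takes effort linear in the number of remaining terms and at least halves that number. When none remain, solve for $s$ directly. The total effort is $O(m)$, and Lemma 4 gives $V(a)$.

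In Algorithm 1, the integers $k_i\le N$ are ordered by counting sort. Steps 2 and 3 take constant effort per particle if $S(q)$ is updated after each move. Step 4 takes effort $O(n+N)$. ∎

To choose the threshold, we search a grid after compressing the weights.

> **Algorithm 2** (determination of $a$)
>
> 1. Let $L=\lceil N^{1/3}\rceil$. Put all weights below $1/L$ into one group. Group the others by the value of $\lfloor L\log(Lw_i)\rfloor$.
> 2. Let $w_i'$ be the mean of the group containing $w_i$. Store each mean once, with its multiplicity.
> 3. Compute $V'(a)$ for these weights at $L+1$ equally spaced points from $1/\eta$ to $1$. Return a minimiser $\widehat a$.

The compressed weights are used only to choose $\widehat a$. Algorithm 1 is run on the original weights.

**Lemma 8.** *Algorithm 2 has effort $O(n+N)$, and $V(\widehat a)\le V^*+12\eta^2N^{2/3}$.*

*Proof.* There are at most $2+L\log(LN)$ groups. By Lemma 7 the effort is $O(n+L^2\log N)=O(n+N)$.

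If $L<\eta$, then $V(\widehat a)\le\eta N\le\eta^2N/L$ and we are done. Let $L\ge\eta$, so that (5) applies to the first group for every threshold. Averaging this group leaves (4) unchanged. It changes $V(a)$ by the difference of two sums of squares, each of which lies in $[0,N/L]$.

In the other groups, $|w_i-w_i'|\le(e^{1/L}-1)w_i\le2w_i/L$. By (7),
$$\sup_a|V(a)-V'(a)|\le5\eta N/L.\tag{11}$$
Also by (7), some grid point has $V(a)\le V^*+2\eta^2N/L$. Hence $V(\widehat a)\le V^*+(10\eta+2\eta^2)N/L$. ∎

Lemmas 2, 6, 7 and 8 together prove Theorem 1(a).

## 5 Use Within a Particle Filter

### 5.1 The filter and its limit

Let $K_t$ be Markov kernels on measurable spaces, with $K_1$ starting from a single point. Let $G_t$ be bounded, strictly positive, measurable functions. We assume:

**(A)** For all $t$ and $x$, the law of $G_t(X)$ under $X\sim K_t(x,\cdot)$ has no atoms.

These conditions hold, for almost all observations, in the linear Gaussian and stochastic volatility models simulated by Gandy and Lau.

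Starting from the point mass $\pi_0$, define
$$\kappa_t=\pi_{t-1}(K_tG_t),\qquad Q_tf=K_t(G_tf)/\kappa_t,\qquad\pi_t(f)=\pi_{t-1}(Q_tf),\qquad Z_t=\kappa_1\cdots\kappa_t .$$
Thus $\pi_t$ is the filtering distribution and $Z_t$ is the likelihood.

The particle filter starts with $N$ particles of weight one. Given $(\widetilde X_{t-1}^j,\widetilde w_{t-1}^j)_{j\le N}$, it draws $X_t^j\sim K_t(\widetilde X_{t-1}^j,\cdot)$ independently and sets
$$\kappa_t^N=\frac1N\sum_j\widetilde w_{t-1}^jG_t(X_t^j),\qquad w_t^j=\frac{\widetilde w_{t-1}^jG_t(X_t^j)}{\kappa_t^N}.$$
Its estimates are $\pi_t^N(f)=N^{-1}\sum_jw_t^jf(X_t^j)$ and $Z_t^N=\kappa_1^N\cdots\kappa_t^N$. It then obtains $(\widetilde X_t^j,\widetilde w_t^j)_{j\le N}$ from Algorithm 1, with a threshold $a_t^N$ that may depend on the weights. By (ii)–(iv), $\widetilde w_t^j\in[1/\eta,\eta]$.

For constant thresholds $a_1,a_2,\dots$ we define limiting variables, starting from $\widetilde W_0=1$. Given $(\widetilde X_{t-1},\widetilde W_{t-1})$, let $X_t\sim K_t(\widetilde X_{t-1},\cdot)$ and $W_t=\widetilde W_{t-1}G_t(X_t)/\kappa_t$. Choose $\theta_t$ with $\mathbb Eh_{a_t,\theta_t}(W_t)=1$. Given $(X_t,W_t)$, let $(Y,C)$ be the rounding of $W_t$. Define the law of $(\widetilde X_t,\widetilde W_t)$ by
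$$\mathbb EF(\widetilde X_t,\widetilde W_t)=\mathbb E\{C\,F(X_t,Y/C)\},$$
where terms with $C=0$ are zero.

By induction, $\mathbb E\{W_tf(X_t)\}=\mathbb E\{\widetilde W_tf(\widetilde X_t)\}=\pi_t(f)$. In particular $\mathbb EW_t=1$, so $\theta_t$ exists. By monotonicity, any two choices of $\theta_t$ give the same $h(W_t)$ almost surely. By Lemma 1 they then give the same rounding.

Put $\Gamma_0=\sigma_0^2=0$ and
$$\Gamma_t(f)=\sum_k\min_{x\in\mathbb R}\mathbb E\big[v(W_t)\,1\{\lfloor h(W_t)\rfloor=k\}\,(f(X_t)-x)^2\big],$$
$$\sigma_t^2(f)=\sigma_{t-1}^2(Q_tf)+\Gamma_{t-1}(Q_tf)+\mathbb E\big\{W_tf(X_t)-\widetilde W_{t-1}Q_tf(\widetilde X_{t-1})\big\}^2.\tag{12}$$

### 5.2 A central limit theorem

**Theorem 2.** *Let $f$ be bounded and measurable. Then $\mathbb E\{Z_t^N\pi_t^N(f)\}=Z_t\pi_t(f)$. Suppose that (A) holds and that, for each $r<t$, $a_r^N$ converges in probability to a constant $a_r$. Then, as $N\to\infty$,*
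$$\sqrt N\Big(\frac{Z_t^N}{Z_t}\pi_t^N(f)-\pi_t(f)\Big)\Rightarrow\mathcal N\big(0,\sigma_t^2(f)\big),$$
$$\sqrt N\big(\pi_t^N(f)-\pi_t(f)\big)\Rightarrow\mathcal N\big(0,\sigma_t^2(f-\pi_t(f))\big).$$

The hypothesis on the thresholds is automatic if they are fixed. Lemma 9 treats the thresholds from Algorithm 2. The unbiasedness argument and the error decomposition below are standard (Del Moral, 2004; Chopin, 2004; Douc and Moulines, 2008).

We use the following martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1 and the subsequent remarks). If the increments of a centred martingale array are bounded by constants tending to zero, and its predictable quadratic variation converges in probability to a constant $\sigma^2$, then its final value converges in law to $\mathcal N(0,\sigma^2)$.

*Proof.* We first show by induction that, for bounded measurable $f$ and bounded continuous $\psi$, the following limits hold in probability:
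$$\frac1N\sum_jf(X_r^j)\psi(w_r^j)\to\mathbb Ef(X_r)\psi(W_r),\qquad 1\le r\le t,\tag{13}$$
$$\frac1N\sum_jf(\widetilde X_r^j)\psi(\widetilde w_r^j)\to\mathbb Ef(\widetilde X_r)\psi(\widetilde W_r),\qquad 0\le r<t.\tag{14}$$
Statement (14) is trivial for $r=0$.

*Propagation.* Assume (14) at time $r-1$. Conditional independence and Chebyshev's inequality give $\kappa_r^N\to\kappa_r$. So, with probability tending to one, all $w_r^j$ are at most $\bar w=2\eta\|G_r\|_\infty/\kappa_r$. By uniform continuity on compact sets, we may replace $\kappa_r^N$ by $\kappa_r$ in (13).

By Chebyshev's inequality again, we may replace the resulting average by its conditional mean. This is $N^{-1}\sum_jF(\widetilde X_{r-1}^j,\widetilde w_{r-1}^j)$, where
$$F(x,u)=\int K_r(x,dy)\,f(y)\,\psi(uG_r(y)/\kappa_r).$$
The functions $F(x,\cdot)$ are equicontinuous on $[1/\eta,\eta]$. Linear interpolation in $u$ therefore approximates $F$ uniformly by finite sums of products of the type in (14). This proves (13) at time $r$.

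*The random parameters.* Assume (13) at a time $r<t$. Let $H_{a,\theta}(w)$ be one of
$$h(w),\qquad v(w)1\{\lfloor h(w)\rfloor=k\},\qquad\mathbb E\{C\psi(Y/C)\},$$
where $(Y,C)$ is the rounding of $w$. These functions are uniformly bounded for $w\le\bar w$.

They are jointly continuous in $(a,\theta,w)$ wherever $w$ is not an integer multiple of $a$ or $\eta a$. For $h$ this follows from its definition. For the other two, note also that the law (3) approaches the point mass at $(w,c)$ when $h$ approaches an integer $c$ from either side. By (A), $W_r$ has no atoms, so it avoids the exceptional set almost surely.

Let $\theta_r^N$ be the solution of (4) used by the algorithm. We claim that, in probability,
$$\frac1N\sum_jf(X_r^j)H_{a_r^N,\theta_r^N}(w_r^j)\to\mathbb Ef(X_r)H_{a_r,\theta_r}(W_r).\tag{15}$$
It suffices to take $f\ge0$. Every subsequence has a further subsequence along which, almost surely, $a_r^N\to a_r$, the weights are eventually at most $\bar w$, and the measures $N^{-1}\sum_j\delta_{w_r^j}$ and $N^{-1}\sum_jf(X_r^j)\delta_{w_r^j}$ converge weakly to the limits given by (13).

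Fix such an outcome and any further subsequence along which $\theta_r^N$ converges, say to $\theta$. The extended continuous mapping theorem gives (15) along it, with $\theta$ in place of $\theta_r$. The same argument with $f=1$ and $H=h$, together with (4), gives $\mathbb Eh_{a_r,\theta}(W_r)=1$. So $\theta$ is a valid choice of $\theta_r$, and the limit does not depend on that choice. This proves (15).

*Resampling.* Condition on the particles before resampling at time $r$. By Lemma 2, replacing the resampling law by $\mathbb P_0$ changes probabilities by at most $1/N$. Since $N/S\to1$ uniformly, the average in (14) equals
$$\frac1N\sum_if(X_r^i)C_i\psi(Y_i/C_i)+o(1).$$
Each summand is affine in $B_i$, with bounded coefficients when the weights are at most $\bar w$. By Lemma 5, the average has conditional variance $O(1/N)$. Its conditional mean converges by (15). This proves (14) at time $r$ and completes the induction.

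Next let $|f|\le1$ and $z_i=d_if(X_r^i)/\eta$. Since $\sum_i|T_i-Y_i|\le1$,
$$A_r^N(f):=\frac1{\sqrt N}\sum_i(T_i-w_r^i)f(X_r^i)=\frac{\eta}{\sqrt N}(M+M')+O(N^{-1/2}).$$
With probability tending to one, only classes with $k\le\eta\bar w$ occur. Apply (15) to $1$, $f$ and $f^2$, with $H=v\,1\{\lfloor h\rfloor=k\}$. This gives $\eta^2\Gamma(z)/N\to\Gamma_r(f)$ in probability. A class whose limiting mass $\mathbb EH(W_r)$ is zero contributes zero, because $f$ is bounded.

Now apply Lemma 5 and the martingale central limit theorem conditionally, along subsequences on which this convergence is almost sure. The conditional characteristic function of $A_r^N(f)$ converges in probability to that of $\mathcal N(0,\Gamma_r(f))$. By scaling, this holds for all bounded $f$.

*Combining the errors.* Let $\mathcal E_r^N(f)=\sqrt N\{Z_r^N\pi_r^N(f)/Z_r-\pi_r(f)\}$, with $\mathcal E_0^N=A_0^N=0$. Then
$$\mathcal E_r^N(f)=\mathcal E_{r-1}^N(Q_rf)+\frac{Z_{r-1}^N}{Z_{r-1}}\big\{A_{r-1}^N(Q_rf)+P_r^N(f)\big\},$$
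where
$$P_r^N(f)=\frac1{\sqrt N}\sum_j\widetilde w_{r-1}^j\Big\{\frac{G_r(X_r^j)f(X_r^j)}{\kappa_r}-Q_rf(\widetilde X_{r-1}^j)\Big\}.$$
Both $A_{r-1}^N$ and $P_r^N$ are centred given their past. This proves unbiasedness.

Given the resampled particles, $P_r^N(f)$ is a sum of independent terms of size $O(N^{-1/2})$. By (14), its conditional variance converges to the last term of (12). Its conditional characteristic function therefore converges to the corresponding Gaussian one.

By successive conditioning and induction on $r$, the variables $\mathcal E_{r-1}^N(Q_rf)$, $A_{r-1}^N(Q_rf)$ and $P_r^N(f)$ converge jointly to independent Gaussians. Since $Z_{r-1}^N/Z_{r-1}\to1$, the first limit in the theorem follows. Applying it to $f-\pi_t(f)$ and dividing by $Z_t^N/Z_t$ gives the second. ∎

### 5.3 Convergence of the thresholds

The limiting problem may have several optimal thresholds. To separate them, we allow Algorithm 2 at time $t$ to minimise $V'(a)+\varepsilon_tNa$, where $\varepsilon_t\ge0$. This adds at most $\varepsilon_tN$ to the bounds in Lemma 8 and Theorem 1(a). Let $V_t(a)=\mathbb Ev(W_t)$, computed with threshold $a$ and with $\mathbb Eh(W_t)=1$.

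**Lemma 9.** *Assume (A), and suppose that the thresholds before time $t$ converge in probability to constants. If $V_t(a)+\varepsilon_ta$ has a unique minimiser, then $a_t^N$ converges to it in probability. The minimiser is unique for all but countably many $\varepsilon_t$.*

*Proof.* The proof of (7) applies to probability laws with mean one, with sums replaced by expectations under a coupling. It shows that $V_t$ is continuous. It also shows that $\sup_a|V(a)/N-V_t(a)|$ is at most $2\eta$ times the $1$-Wasserstein distance between the empirical law of the weights and the law of $W_t$.

This distance tends to zero in probability, by (13) and the bound $\bar w$. By (11), $V'/N$ also converges uniformly to $V_t$. Since the mesh of the grid tends to zero, the first claim follows.

The function $\varepsilon\mapsto\min_a\{V_t(a)+\varepsilon a\}$ is concave on $\mathbb R$, and every minimiser $a$ is a supergradient of it. So the minimiser is unique wherever this function is differentiable, which is everywhere outside a countable set. ∎

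By induction on $t$, Theorem 2 applies to the unpenalised algorithm when its limiting thresholds are unique. In every model satisfying our assumptions, it applies with arbitrarily small penalties.

## 6 Implied Control of the Effective Sample Size

Let $A$ be the smallest returned weight. Summing $(\widetilde w_j-A)(\eta A-\widetilde w_j)\ge0$ over $j$ gives
$$\sum_j\widetilde w_j^2\le N\{(1+\eta)A-\eta A^2\}\le N\frac{(1+\eta)^2}{4\eta}.$$
The effective sample size $N^2/\sum_j\widetilde w_j^2$ is therefore at least $4\eta N/(1+\eta)^2$. This is the classical Kantorovich inequality, and it is the leading term of Lemma 2 of Gandy and Lau.

Under their restriction $\eta\ge4$, this bound cannot exceed $0.64N$. Theorem 1 allows any level $\gamma N$ with $0<\gamma\le1$, by taking $\eta=(1+\sqrt{1-\gamma})^2/\gamma$.

## 7 Discussion

### 7.1 How far is chopthin from the optimum?

Let $\eta\ge4$. Chopthin chooses its threshold $a$ so that
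$$\sum_i\big\{\min(w_i/a,1)+(2w_i/(\eta a)-1)_+\big\}=N .$$
A particle with $w_i<a$ receives total weight $0$ or $a$. By (1), the risk of chopthin is at least $\sum_iw_i(a-w_i)_+$, however the thinning decisions are coupled.

**Example 1.** Let $n=N$ be even and $x=2/(1+\eta)$. Give half of the particles weight $x$ and the others weight $\eta x$. These weights already satisfy the ratio bound, so $V^*=0$. The chopthin threshold is $3x/2$, and so chopthin has risk at least $N/(1+\eta)^2$. Our algorithm has risk $O(\eta^2N^{2/3})$. For every fixed $\eta\ge4$, chopthin is thus worse by a factor that tends to infinity with $N$.

**Example 2.** Let $n=N$ and $w_i=(2i-1)/N$, so that the weights are asymptotically uniform on $(0,2)$. With $b'=\eta a/2$, the limiting chopthin equation is $a/4=(2-b')^2/(4b')$. Its solution is $a=4/(\eta+\sqrt{2\eta})$. Chopthin therefore has
$$\liminf_{N\to\infty} R/N\ge\frac12\int_0^aw(a-w)\,dw=\frac{a^3}{12}.$$

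For our family with $\theta=2$, the limiting form of (4) is $a/4=(2-\eta a)/2$. This holds at $a=4/(2\eta+1)$. By Lemma 4, extended to laws as in the proof of Lemma 9, $V(a)/N\to a^3/12$ at this threshold. By Theorem 1(a), the risk of chopthin asymptotically exceeds ours by a factor of at least
$$\Big(\frac{2\eta+1}{\eta+\sqrt{2\eta}}\Big)^3 .$$
This is more than $2.5$ at the value $\eta=3+\sqrt8$ used by Gandy and Lau, and it tends to $8$ as $\eta\to\infty$.

### 7.2 What does the optimality cover?

Theorem 1 concerns one resampling step and the worst bounded test function. For smooth test functions, schemes that sort the particles by position can do better (Gerber et al., 2019). We also do not claim to minimise the variance (12) over several steps, since its last term depends on how uneven the carried weights are. Theorem 2 is proved for Algorithm 1 and does not cover the original chopthin algorithm.

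## 8 Summary

We have determined the smallest worst-case mean squared error of resampling under a ratio bound, up to $O(\eta^2N^{-4/3})$, for every weight vector and every $\eta\ge1$. An unbiased algorithm attains it while returning exactly $N$ particles, conserving the total weight and using linear effort in every run. Unbiasedness, conservation of weight and linear effort therefore cost nothing to leading order. Under the conditions of Section 5, the resulting particle filter satisfies a central limit theorem with an explicit variance.
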